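# Test Set Sizing for Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the ideal train/test split for a wide two-layer ReLU network trained with a ridge penalty (weight decay), as the number of rows $m$ grows with the number of Gaussian features $n$ fixed. The $m^{2/3}$ law of linear models fails. At a fixed penalty, the training set should have order $m^{6/7}$ for two features and should contain almost all the data for three. At the penalty giving the minimax rate, it should have order $m^{(4n+2)/(4n+5)}$. These results follow from an exact learning curve, leading constant included, for every target of finite variation norm. We also show that the training error undershoots the noise level by asymptotically $(2n+1)/3$ times the amount by which the test error overshoots it.

## 1 Introduction

A modeler with $m$ rows of data must decide how many to train on. Dubbs [1, 2] proposed choosing the training size $p$ to minimize the Integrity Metric (IM), the mean squared distance between the measured test error and the true noise variance. For linear and ridge regression he found $p\sim(n(n+2))^{1/3}m^{2/3}$, whatever the penalty, noise level and covariance, and he asked whether nonlinear models obey the same law. We answer this for two-layer networks. The obstacle is that the split depends on the leading constant of the learning curve, so bounds on the rate are not enough.

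Let $n\ge2$, let the rows $x_i\sim N(0,\Sigma)$ be independent with $\Sigma$ positive definite, and let $y_i=f_*(x_i)+\sigma\epsilon_i$, with $\sigma>0$ and independent standard normal $\epsilon_i$. Let $M$ be the unit sphere of $\mathbb R^n$ with $v$ and $-v$ identified, with surface measure $dv$ and volume $|M|$. The target is any network of finite variation norm:
$$f_*(x)=b_*\cdot x+\tfrac12\int_M|v\cdot\Sigma^{-1/2}x|\,d\mu_*(v),$$
where $\mu_*$ is a finite signed measure. Write $\rho$ for the density of its absolutely continuous part. Linear targets and finite networks have $\rho=0$.

We train $f(x)=b\cdot x+\sum_k a_k(w_k\cdot x)_+$, with any number of hidden units exceeding $p$. Let $\hat f$ be any measurable global minimizer of
$$\sum_{i\le p}(y_i-f(x_i))^2+\alpha\sum_k(a_k^2+|w_k|^2).$$
Call the two terms at the minimizer $pR_p$ and $\Omega_p$. Define
$$\Delta_p=E_x(\hat f(x)-f_*(x))^2,\qquad {\rm IM}=E\Big(\frac1{m-p}\sum_{i>p}(\hat f(x_i)-y_i)^2-\sigma^2\Big)^2,$$
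and let $p^*(m)$ minimize IM over $1\le p<m$. Finally, put
$$q=\frac{2(n-1)}3,\qquad \kappa^2=\frac{n(2\pi)^{n-2}}{|M|},\qquad c(v)=|\Sigma^{-1/2}v|.$$
The answer involves one positive function $\psi$, which depends only on $n$ and is defined in (4).

**Theorem 6.** *Let $\alpha=\alpha_0p^\gamma$ with $\alpha_0>0$, let $\beta=1-(n-1)(1-2\gamma)/3$, and assume*
$$\frac n{2n+4}<\beta\le\frac{n+2}{2n+1}.\tag{1}$$
*Let $D_0=(\kappa\sigma/\alpha_0)^q$. Let $\theta=\alpha_0/(\sigma^2D_0)$ at the right endpoint of (1), and $\theta=0$ otherwise. Set*
$$K=D_0\int_M c^{-q}\,\psi\big(\theta c^{1+q}|\rho|\big)\,dv.\tag{2}$$

*(a) $p^\beta\Delta_p\to\sigma^2K$ in $L^2$, and $0<K<\infty$.*

*(b) If $\beta>1/2$, then $p^*(m)\sim(\beta K^2m^2)^{1/(2\beta+1)}$. If $\beta=1/2$, then $p^*(m)/m\to K/(K+\sqrt2)$. If $\beta<1/2$, then $p^*(m)/m\to1$.*

*(c) In probability,*
$$\frac{\sigma^2|\epsilon_{1:p}|^2/p-R_p}{\Delta_p}\to\frac{2n+1}3,\qquad\text{and, if }\theta=0,\quad\frac{\Omega_p}{p\Delta_p}\to\frac{2(n-1)}3.$$

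The main special cases are:

| Penalty | Features | Order of $\Delta_p$ | $p^*(m)$ |
|---|---|---|---|
| fixed | $2$ | $p^{-2/3}$ | $\sim(2K^2/3)^{3/7}m^{6/7}$ |
| fixed | $3$ | $p^{-1/3}$ | $\sim m$ |
| $\alpha_0p^{(n-1)/(2n+1)}$ | any $n\ge2$ | $p^{-(n+2)/(2n+1)}$ | order $m^{(4n+2)/(4n+5)}$ |

The penalty, noise level and covariance, which drop out in [2], all enter $K$.

Training such a network is known to be a convex problem over measures [5, 6]. Parhi and Nowak [7] and Yang and Zhou [8] bounded its risk by $p^{-(d+3)/(2d+3)}$ times logarithms, and this exponent is minimax. They use bounded inputs in $\mathbb R^d$ and units with biases. A bias counts as one more feature, so their exponent is that of the last row. For our model, Theorem 6(a) replaces such worst-case bounds by an asymptotic equality at each target. We know of no earlier result of this kind for these networks in fixed dimension. Das et al. [4], who study data splitting for conformal prediction, note that exact expressions for the $L^2$ error of ReLU networks are lacking. Exact risks are known for quadratic networks when the dimension grows [14]. An earlier $m^{2/3}$ split, for a simpler model, is in [3].

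The closest precedents for the method are one-dimensional. Pointwise limits for total variation denoising appear in [9, 10]. Lifshits and Setterqvist [11] proved that the taut string around Brownian motion has a limiting energy per unit length, and $\psi(0)$ is a higher-order, multidimensional relative of their constant. Subadditive problems on cubes are a standard device in stochastic homogenization [12]. A constant playing the role of the first ratio in (c) appears for isotonic regression in [13].

## 2 Preliminaries

Put $d=n-1$ and $s=(d+3)/2$. We write $\|\cdot\|$ for the $L^2$ norm, $\|\cdot\|_1$ for the $L^1$ or total variation norm, and $\|\nu\|_c=\int c\,d|\nu|$. Constants $C$ depend only on the fixed data of the problem unless indicated. An event is *overwhelming* if its probability is $1-O(p^{-k})$ for every $k$.

Let $z=\Sigma^{-1/2}x$ and $T\nu(z)=\frac12\int_M|v\cdot z|\,d\nu(v)$. Let $L$ be the nonnegative Laplacian on $M$. Its eigenfunctions are the spherical harmonics of even degree $k$, with eigenvalues $k(k+d-1)$. The heat operator $S_\eta=e^{-\eta^2L}$ is symmetric and Markov. Set $\|g\|_{H^t}=\|(1+L)^{t/2}g\|$, and let $A$ multiply harmonics of degree $k$ by
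$$A_k=2^s\,\frac{\Gamma((k+n+1)/2)}{|\Gamma((k-1)/2)|}=k^s+O(k^{s-1}).$$

**Proposition 1.** *The trained network has the form $\hat b\cdot z+T\hat\mu(z)$, where $(\hat b,\hat\mu)$ minimizes*
$$\sum_{i\le p}(y_i-b\cdot z_i-T\mu(z_i))^2+2\alpha\|\mu\|_c$$
*over vectors and finite signed measures, and $\Omega_p=2\alpha\|\hat\mu\|_c$. If $h=b\cdot z+T\nu$ and $g=\kappa A^{-1}\nu$, then*
$$\|h\|^2:=Eh(z)^2=|b|^2+\|g\|^2.$$

*Proof.* Up to a linear function, $a(w\cdot x)_+$ is $T$ applied to an atom of $c$-norm $|a||w|$. We have $a^2+|w|^2\ge2|a||w|$, with equality after rescaling the unit. By Carathéodory's theorem, the problem over measures has a minimizer with at most $p+1$ atoms. This proves the first statement.

The cosine transform $Y\mapsto\int_{S^{n-1}}|u\cdot v|Y(v)\,dv$ acts on even degree $k$ by a scalar of modulus $\pi^{(n-2)/2}2^s/A_k$ [15, §3.4]. On $M$, the operator $T$ is a quarter of this transform. The second statement follows from Parseval's identity, $E|z|^2=n$, and the orthogonality of odd and even functions. ∎

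Let $W$ be white noise on $M$. Since $\sum k^{d+1-2s}<\infty$, the Gaussian field $A^{-1}W$ is Lipschitz in mean square. It is therefore continuous, and its harmonic expansion converges uniformly by the Itô–Nisio theorem. Let $\mathcal G$ be the space of $g$ for which $Ag$ is a finite measure, and define $W(g)=\int A^{-1}W\,d(Ag)$ on $\mathcal G$.

**Lemma 2.** *For $0<\ell\le1$ and $\eta>0$ there are $Z,Z'\ge0$ with $EZ^2\le C\ell^{-d}$ and $EZ'^2\le C\ell^{-d}(\eta/\ell)^4$ such that, for all $g\in\mathcal G$,*
$$W(g)\le Z\|g\|+\ell^{3/2}\|Ag\|_1,\qquad W(g-S_\eta g)\le Z'\|g\|+\ell^{3/2}\|Ag\|_1.$$
*Moreover, $P(Z>EZ+t)\le e^{-t^2/2}$ for $t>0$.*

*Proof.* Let $\Pi_j$ project onto the degrees with $2^j\le k+1<2^{j+1}$. Let $B$ be $I$ or $I-S_\eta$, and let $b_j\le1$ be its norm on this block. In the second case $b_j\le C(2^j\eta)^2$. By rotation invariance, the field
$$\xi_j=S_{2^{-j}}^{-1}A^{-1}B\Pi_jW$$
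has variance at most $Cb_j^22^{jd-2js}=Cb_j^22^{-3j}$ at each point. For any $t_j\ge0$,
$$W(B\Pi_jg)=\int\xi_j\,S_{2^{-j}}Ag\le t_j\|Ag\|_1+C2^{js}\,\|(|\xi_j|-t_j)_+\|\,\|g\|.$$
Take $t_j=\frac14\ell^{3/2}(2^j\ell)^{-1/2}$ when $2^j\ell\ge1$, and $t_j=0$ otherwise. Then $\sum t_j\le\ell^{3/2}$.

A centered normal $X$ of variance $V$ satisfies $E(|X|-t)_+^2\le Ve^{-t^2/(2V)}$. After summing over $j$, the coefficient of $\|g\|$ therefore has root mean square at most
$$C\sum_jb_j2^{jd/2}e^{-(2^j\ell)^2/C}.$$
This gives both moment bounds. Finally, take the least admissible $Z$, namely $\sup_{\|g\|\le1}(W(g)-\ell^{3/2}\|Ag\|_1)$, and apply Gaussian concentration. ∎

Let $\Lambda$ be the Fourier multiplier $|\xi|^s$ on $\mathbb R^d$. A *cell* is a small open cube centered at the origin, identified with a subset of $M$ by Lambert's azimuthal chart at some point. This chart preserves volume, hence white noise, and its differential at the origin is an isometry.

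**Lemma 3.** *Suppose a family of open sets covers all of $M$ except a set of volume less than $\delta$. There are finitely many disjoint cells $Q_j$, each inside a member of the family, and cutoffs $\chi_j\in C_c^\infty(Q_j)$ with values in $[0,1]$, with the following properties. Each $\chi_j$ equals $1$ on a cube $Q_j'$, and $|M\setminus\bigcup Q_j'|<\delta$. With $\chi=\sum\chi_j$, every smooth $g$ satisfies*
$$\sum_j\|\Lambda(\chi_jg)-\chi_jAg\|_{L^1(\mathbb R^d)}+\|A(\chi g)-\chi Ag\|_1\le\delta\|g\|_{H^s}+C'\|g\|_{H^{s-1}},$$
*where $C'$ may depend on the cutoffs.*

*Proof.* Vitali's theorem supplies arbitrarily small cells with the covering property. Choose them so small that $\big||\xi|^s/|\xi|_v^s-1\big|\le\delta'$ on each, where $|\xi|_v$ is the Riemannian norm.

By Seeley's theorem [16], $\tilde A=(1+L)^{s/2}$ is a classical pseudodifferential operator with principal symbol $|\xi|_v^s$. Both $A-\tilde A$ and $[\tilde A,\chi]$ are bounded from $H^{s-1}$ to $L^2$. This handles the last term on the left.

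Take $\chi_j'\in C_c^\infty(Q_j)$ with values in $[0,1]$ and equal to $1$ near the support of $\chi_j$. Off the diagonal, the kernel of $\Lambda$ is $O(|x-y|^{-d-s})$. Hence $(1-\chi_j')\Lambda\chi_j$ is bounded from $L^2$ to $L^1$. Comparing principal symbols gives
$$\chi_j'\Lambda\chi_j-\chi_j\tilde A=E_j\chi_j\tilde A+(\text{order }s-1),$$
where $E_j$ has order zero and principal symbol bounded by $\delta'$. Such an operator satisfies $\|E_ju\|\le2\delta'\|u\|+C'\|u\|_{H^{-1}}$ [17, §18.1].

The left side of the last display produces functions supported in $Q_j$. By Cauchy–Schwarz, the total top-order error in $L^1$ is at most
$$2\delta'\sum_j|Q_j|^{1/2}\|\chi_j\tilde Ag\|\le2\delta'|M|^{1/2}\|g\|_{H^s}.$$
Choose $\delta'$ small enough. ∎

We now define $\psi$. For $0<r\le1$ put $D=r^{-d}$. For a cube $Q\subset\mathbb R^d$, numbers $t\in\mathbb R$ and $c>0$, white noise $W$ on $Q$, and $u\in C_c^\infty(Q)$, let
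$$G^r_{Q,t,c}(u)=2W(u)-\|u\|^2-2c\big(\|Dt1_Q+r^{3/2}\Lambda u\|_{L^1(\mathbb R^d)}-D|t||Q|\big).\tag{3}$$
Put $\Phi(Q,t,c)=E\sup_uG^1_{Q,t,c}(u)$, and for $t\ge0$ define
$$\varphi(t)=\sup_Q\frac{\Phi(Q,t,1)}{|Q|},\qquad\psi(t)=\varphi(t)-t\varphi'(t),\qquad\psi(0)=\varphi(0).\tag{4}$$
Lemma 4 shows that this makes sense. The $L^2$-preserving dilations give $E\sup G^r_{Q,t,c}=\Phi(Q/r,t,c)$ and $\Phi(Q,t,c)=\Phi(c^{-2/3}Q,c^{1+q}|t|,1)$. Consequently
$$\varphi(t,c):=\sup_Q\frac{\Phi(Q,t,c)}{|Q|}=c^{-q}\varphi(c^{1+q}|t|),\qquad E\sup G^r_{Q,t,c}\le D|Q|\varphi(t,c).\tag{5}$$

The corresponding problem on $M$, for a finite signed measure $\mu$ and any positive continuous weight $c$, is
$$G(g)=2W(g)-\|g\|^2-2\big(\|D\mu+r^{3/2}Ag\|_c-D\|\mu\|_c\big),\qquad F_r(\mu,c)=\frac1D\,E\sup_{\mathcal G}G.$$
Write $N(g)=r^{3/2}\|Ag\|_1$. The bracket in $G$ is at least $(\min c)N(g)-2D\|\mu\|_c$. Lemma 2, with $\ell$ a small constant times $r$, therefore gives
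$$G(g)\le C(Z^2+D)-C^{-1}\big(\|g\|^2+N(g)\big),\qquad EZ^2\le CD.\tag{6}$$
In particular, $F_r$ is bounded as $r\to0$.

**Lemma 4.** *The function $\varphi$ is finite, positive, concave and Lipschitz on $[0,\infty)$, and differentiable on $(0,\infty)$. Also $\varphi(0)\le\psi\le\varphi$. If $\mu=\rho\,dv+\mu_s$ with $\mu_s$ singular, then*
$$\lim_{r\to0}F_r(\mu,c)=\int_M\varphi(\rho(v),c(v))\,dv.$$

*Proof.* **Step 1: tiling.** Suppose disjoint cubes $Q_i$ lie in $Q$ and $u_i\in C_c^\infty(Q_i)$. The triangle inequality gives
$$G^r_{Q,t,c}\Big(\sum u_i\Big)\ge\sum G^r_{Q_i,t,c}(u_i).\tag{7}$$
Hence $\Phi(Q,t,1)/|Q|\to\varphi(t)$ as the side of $Q$ grows.

By (3), $\varphi$ is either identically infinite or $4$-Lipschitz. Likewise $F_r$ is Lipschitz in $\mu$ in total variation, uniformly in $r$. We may therefore assume that $\rho$ is continuous.

**Step 2: lower bound.** Suppose first that $\varphi$ is finite, and fix $\delta>0$. Cover $M$ by finitely many open sets $O$, with constants $t_O,c_O$ such that $|\rho-t_O|<\delta$ and $0<c_O-c<\delta$ on $O$. For each $O$, choose a cube $Q_O$ and a finite set $U_O\subset C_c^\infty(Q_O)$ with
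$$E\max_{U_O}G^1_{Q_O,t_O,c_O}\ge|Q_O|\,(\varphi(t_O,c_O)-\delta).$$
Now apply Lemma 3 with a parameter $\delta'<\delta$. Each cell $Q_j$ inherits constants $t_j,c_j$ from a set $O$ containing it.

Pack all but $o(1)$ of $Q_j'$ with translates of $rQ_O$. In each translate, place the rescaled member of $U_O$ that is best for the local noise. Call their sum $g_j$, and let $g=\sum g_j$. Then $\chi_jg=g_j$ and $\chi g=g$. The supports are disjoint, so
$$\|g\|_{H^t}\le C_\delta\sqrt D\,r^{-t}\qquad(0\le t\le\lceil s\rceil),$$
first for integers $t$ and then by interpolation. The constant does not depend on $\delta'$.

Since $r^{3/2-s}=\sqrt D$, the error in Lemma 3, multiplied by $r^{3/2}$, is at most $(C_\delta\delta'+o(1))D$. Since $Ag$ is a function, $\mu_s$ cancels from $G(g)$. Writing $Ag=\sum_j\chi_jAg+(A(\chi g)-\chi Ag)$ and using $c\le c_j$ on $Q_j$, we obtain
$$G(g)\ge\sum_jG^r_{Q_j,t_j,c_j}(g_j)-(C\delta+C_\delta\delta'+o(1))D.$$
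By (7),
$$\liminf F_r\ge\sum_j|Q_j'|(\varphi(t_j,c_j)-\delta)-C\delta-C_\delta\delta'.$$
Let $\delta'\to0$ and then $\delta\to0$ to get the lower bound.

If $\varphi$ were infinite, the same construction would work with any large number in place of $\varphi(t_O,c_O)-\delta$. That contradicts (6), so $\varphi$ is finite.

**Step 3: upper bound.** Since $G(0)=0$, only those $g$ with $G(g)\ge0$ matter. By (6), they satisfy $\|g\|^2+N(g)\le Y$ for one random variable with $EY\le CD$.

Fix $0<\delta<1$. Put $\ell=\delta r$, $\eta=\delta^nr$ and $g'=S_\eta g$. Lemma 2 gives
$$W(g-g')\le Z'\sqrt Y+\delta^{3/2}Y,\qquad EZ'^2\le C\delta^{3d}D.\tag{8}$$
Also $\|g'\|\le\|g\|$, and $\|g'\|_{H^t}\le C_\delta r^{-t}\sqrt Y$ for $0\le t\le s$.

Next fix a small $\delta'>0$ and put $c'=(1-\delta')c$. By regularity of the singular measure $\mu_s$, there is a smooth $\vartheta$ with support of volume less than $\delta'$ such that
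$$|\vartheta|\le c',\qquad\int\vartheta\,d\mu_s\ge\|\mu_s\|_c-C\delta'.$$
Then $|\mu_s|$ has mass at most $C\delta'$ outside this support.

Apply Lemma 3, with parameter $\delta'$, to the open subsets of $M\setminus\operatorname{supp}\vartheta$ on which $\rho$ and $c$ oscillate by less than $\delta'$. Let $t_j$ be a value of $\rho$ on $Q_j$, and let $c_j=\inf_{Q_j}c'$. The kernel of $S_\eta^2$ is at most $C\eta^{-d}$ on the diagonal. Hence $Z''=\|S_\eta((1-\chi)W)\|$ satisfies
$$W((1-\chi)g')\le Z''\sqrt Y,\qquad EZ''^2\le C_\delta\delta'D.\tag{9}$$

For small $r$ we have $S_\eta c'\le c$. With $\nu'=DS_\eta\mu+r^{3/2}Ag'$, it follows that
$$\|D\mu+r^{3/2}Ag\|_c\ge\|\nu'\|_{c'}\ge\int\vartheta\nu'+\sum_jc_j\|\chi_j\nu'\|_1.$$
Moving $A$ onto $\vartheta$ shows that
$$\int\vartheta\nu'\ge D\|\mu_s\|_c-C\delta'D-o(1)(D+Y).$$
For the other terms, $\sum_j\|\chi_jS_\eta\mu-t_j1_{Q_j}\|_1\le C\delta'+o(1)$. Lemma 3 replaces $r^{3/2}\chi_jAg'$ by $r^{3/2}\Lambda(\chi_jg')$ at a total cost of $(C_\delta\delta'+o(1))\sqrt{DY}$.

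Combine these estimates with (8), (9) and $\sum\|\chi_jg'\|^2\le\|g\|^2$. The result is
$$G(g)\le\sum_jG^r_{Q_j,t_j,c_j}(\chi_jg')+\mathcal E,\qquad E\mathcal E\le\big(C\delta^{3/2}+C_\delta\sqrt{\delta'}+o(1)\big)D,$$
where $\mathcal E$ does not depend on $g$. Take suprema and expectations and use (5). Letting $r\to0$, $\delta'\to0$ and $\delta\to0$, in that order, gives the upper bound.

**Step 4: properties of $\varphi$.** Optimizing over multiples of one nonzero $u$ gives
$$\Phi(Q,0,1)\ge E(|W(u)|-\|\Lambda u\|_1)_+^2/\|u\|^2>0.$$
The functional (3) is jointly concave in $u$ and $t\ge0$. By Step 1, $\varphi$ is concave. Being nonnegative on a half-line, it is also nondecreasing.

Substituting $tu$ for $u$ gives
$$\Phi(Q,t,1)/t=E\sup_u\big\{2W(u)-t\|u\|^2-2(\|1_Q+\Lambda u\|_1-|Q|)\big\},$$
so $\varphi(t)/t$ is convex. Concavity forbids an upward jump of $\varphi'$, and this convexity forbids a downward jump. Thus $\varphi$ is differentiable on $(0,\infty)$. The bounds on $\psi$ follow from concavity and monotonicity. ∎

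It remains to compare a finite sample with white noise. For $h$ and $g$ as in Proposition 1, put
$$N(h)=N(g)=\kappa r^{3/2}\|\nu\|_1,\qquad\|h\|_p^2=\frac1p\sum_{i\le p}h(z_i)^2,\qquad W_p(h)=\frac1{\sqrt p}\sum_{i\le p}\epsilon_ih(z_i).$$
By Proposition 1, an isonormal process on $L^2(N(0,I))$ restricts to $W(h)=W_0\cdot b+W(g)$. Here $W_0$ is a standard normal vector independent of the white noise on $M$.

**Lemma 5.** *Let $D=r^{-d}=D_0p^{1-\beta}$, with $\beta$ as in (1). There are $\zeta>0$ and a coupling of the data with $W$ such that, with overwhelming probability, every $h$ satisfies*
$$\big|\|h\|_p^2-\|h\|^2\big|\le p^{-\zeta}\big(\|h\|^2+N(h)^2/D\big),\tag{10}$$
$$|W_p(h)-W(h)|\le p^{-\zeta}\big(\sqrt D\,\|h\|+N(h)\big).\tag{11}$$

*Proof.* Fix a small $\delta\in(0,\beta/2)$, and consider a scale $\ell\to0$ with $p\ell^d\ge p^{2\delta}$. Partition the unit sphere into the Voronoi regions $V$ of a maximal $\ell$-separated set. Each is connected and lies between concentric caps of radii $\ell/2$ and $\ell$. Let $\pi$ be the uniform probability measure, and let $\pi_V$ be its conditional law on $V$. Comparing the two caps shows that an $L^2(\pi_V)$-orthonormal basis $e=(e_1,\dots,e_n)$ of the linear functions satisfies $|e|\le C$ on $V$.

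Write $h=h_1+h_2$, where $h_1$ is the orthogonal projection onto the homogeneous functions that are linear on each region. Then $h_2=\int k_v\,d\nu(v)$, where $k_v$ is the residual of $u\mapsto\frac12|v\cdot u|$. This residual vanishes except on the $O(\ell^{1-d})$ regions that meet $v^\perp$, and there $|k_v|\le C\ell$. The map $v\mapsto k_v$ is Lipschitz in the supremum norm on the sphere.

Let $u_i=z_i/|z_i|$, and condition on each $|z_i|$ and on the region containing each $u_i$. Define $P_V=\sum_{u_i\in V}\omega_i\delta_{u_i}$, with weights proportional to $|z_i|^2$ and summing to one. Bernstein's inequality and $\max|z_i|^2\le\log^2p$ give, with overwhelming probability,
$$\max\omega_i\le p^{-\delta},\qquad\frac1p\sum_{u_i\in V}|z_i|^2=n\pi(V)\big(1+O(p^{-\delta/2})\big)\quad\text{for all }V.$$
Thus $\|h\|_p^2=(1+O(p^{-\delta/2}))\,n\sum_V\pi(V)P_Vh^2$, while $\|h\|^2=n\sum_V\pi(V)\pi_Vh^2$.

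Conditionally, the $u_i$ are independent and uniform in their regions. Hoeffding's inequality for the products $e_ae_b$ gives, with overwhelming probability,
$$|(P_V-\pi_V)h_1^2|\le Cp^{-\delta/3}\pi_Vh_1^2\quad\text{for all }V\text{ and }h_1.\tag{12}$$

*For (10),* take $p\ell^d=p^{2\delta}$. The cross term has $\pi_V(h_1h_2)=0$ and
$$2|P_V(h_1h_2)|\le p^{-\delta/2}\pi_Vh_1^2+p^{\delta/2}|P_V(eh_2)|^2.$$
The sums $\sum_V\pi(V)|P_V(eh_2)|^2$ and $\sum_V\pi(V)P_Vh_2^2$ are quadratic forms in $\nu$, with kernels
$$\sum_V\pi(V)P_V(ek_v)\cdot P_V(ek_{v'})\qquad\text{and}\qquad\sum_V\pi(V)P_V(k_vk_{v'}).$$
For fixed $(v,v')$, each kernel has $O(\ell^{1-d})$ nonzero terms. These are conditionally independent and bounded by $C\ell^{d+2}$. Apply Hoeffding's inequality on a net of polynomial size, and use the Lipschitz bound. With overwhelming probability, both kernels are uniformly within $C\ell^{(d+5)/2}\log p$ of their conditional means.

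The mean of the second form is $\int h_2^2\,d\pi$. Because $\pi_V(eh_2)=0$, the mean of the first is
$$\sum_V\pi(V)\sum_{u_i\in V}\omega_i^2\,\pi_V(|e|^2h_2^2)\le Cp^{-\delta}\int h_2^2\,d\pi.$$
These are statements about the mean kernels, so they hold for all $\nu$ at once. Together with (12), they give
$$\big|\|h\|_p^2-\|h\|^2\big|\le Cp^{-\delta/3}\|h\|^2+Cp^\delta\ell^{(d+5)/2}r^{-(d+3)}\,\frac{N(h)^2}D.$$
The left inequality in (1) says that $(1-\beta)(d+3)<(d+5)/2$. For small $\delta$, the last coefficient is therefore bounded by a negative power of $p$.

*For (11),* use a second partition, with $\ell=rp^{-\delta'}$ and $0<d\delta'<\min(\delta/3,\beta-2\delta)$. The piecewise linear functions now form a space of dimension $O(Dp^{d\delta'})$. By (12), its empirical Gram matrix $\Gamma$ in an orthonormal basis satisfies $\|\Gamma-I\|\le Cp^{-\delta/3}$.

Given the design, $W_p$ on this basis is a $N(0,\Gamma)$ vector. Define $W$ on the basis as $\Gamma^{-1/2}$ times that vector, and extend it independently to an isonormal process. If $\Gamma$ is singular, take all of $W$ independent. With overwhelming probability,
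$$|W_p(h_1)-W(h_1)|\le Cp^{-\delta/6}\sqrt D\,\|h\|.$$
Given a design satisfying the estimates above, $W_p(k_v)$ and $W(k_v)$ are Gaussian fields with variance $O(\ell^3)$, and they are Lipschitz in mean square. By Dudley's bound and Gaussian concentration, both are uniformly at most $\ell^{3/2}\log p$ in absolute value with overwhelming probability. Integrating against $\nu$ gives
$$|W_p(h_2)|+|W(h_2)|\le Cp^{-3\delta'/2}(\log p)\,N(h).$$
This proves (11). ∎

## 3 Main Result

**Theorem 6.** *Assume (1), and let $K$ be given by (2).*

*(a) $p^\beta\Delta_p\to\sigma^2K\in(0,\infty)$ in $L^2$.*

*(b) $p^*(m)$ is asymptotic to $(\beta K^2m^2)^{1/(2\beta+1)}$, to $mK/(K+\sqrt2)$, or to $m$, according as $\beta>1/2$, $\beta=1/2$, or $\beta<1/2$.*

*(c) In probability, $(\sigma^2|\epsilon_{1:p}|^2/p-R_p)/\Delta_p\to1+q$. If $\theta=0$, then also $\Omega_p/(p\Delta_p)\to q$.*

*Proof.* **Rescaling.** Write $f-f_*=\sigma h/\sqrt p$, and set
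$$r^{3/2}=\frac{\alpha}{\kappa\sigma\sqrt p},\qquad D=r^{-d}=D_0p^{1-\beta},\qquad\theta_p=\frac\alpha{\sigma^2D}\to\theta.$$
By Proposition 1, the trained error $\hat h$ maximizes the concave functional
$$H_p(h)=2W_p(h)-\|h\|_p^2-2\mathcal P(h),\qquad\mathcal P(h)=\|D\theta_p\mu_*+r^{3/2}Ag\|_c-D\theta_p\|\mu_*\|_c.$$
For $\tau,\lambda\in[\frac12,2]$, let
$$G_{\tau,\lambda}(h)=2W(h)-\tau\|h\|^2-2\lambda\mathcal P(h),\qquad U(\tau,\lambda)=\sup_hG_{\tau,\lambda}(h).$$
Substituting $h/\tau$ for $h$ gives $EU/D=\tau^{-1}\big(n/D+F_r(\tau\theta_p\mu_*,\lambda c)\big)$. Put $t(v)=\theta c^{1+q}|\rho|$. By Lemma 4 and the Lipschitz dependence of $F_r$ on $\mu$,
$$\frac{EU(\tau,\lambda)}D\to\mathcal F(\tau,\lambda):=\tau^{-1}\lambda^{-q}\int_Mc^{-q}\varphi(\tau\lambda^{1+q}t)\,dv.$$
Let $J=K/D_0$, which is positive and finite by Lemma 4. Since $\varphi$ is Lipschitz and $t$ is integrable, we may differentiate under the integral:
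$$-\partial_\tau\mathcal F(1,1)=J,\qquad-\partial_\lambda\mathcal F(1,1)=(1+q)J-\mathcal F(1,1).\tag{13}$$

**Localization.** Inequality (6) holds for $G_{\tau,\lambda}(h)$, uniformly in $\tau$ and $\lambda$, with $Z+|W_0|$ in place of $Z$. By the tail bound in Lemma 2, there is a constant $B$ such that, with overwhelming probability,
$$G_{\tau,\lambda}(h)\le-D\quad\text{whenever}\quad\|h\|^2+N(h)\ge BD.\tag{14}$$
Let $\mathcal K=\{h:\|h\|^2+N(h)\le BD\}$. On the event (14), $U$ equals the supremum over $\mathcal K$. Their expectations differ by $o(1)$, because $EU^2=O(D^2)$. The supremum over $\mathcal K$ has variance at most $4BD$ by Gaussian concentration. Thus $U(\tau,\lambda)/D\to\mathcal F(\tau,\lambda)$ in probability.

By Lemma 5, $|H_p-G_{1,1}|\le Cp^{-\zeta}D$ on $\mathcal K$ with overwhelming probability. Concavity makes $H_p$ nonnegative on the segment from $0$ to $\hat h$. By (14), this segment cannot reach the level $\|h\|^2+N(h)=BD$. Hence, with overwhelming probability,
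$$\hat h\in\mathcal K,\qquad H_p(\hat h)=G_{1,1}(\hat h)+o(D)=U(1,1)+o(D).$$

**The limits.** The inequality $G_{\tau,\lambda}(\hat h)\le U(\tau,\lambda)$ now reads
$$(\tau-1)\|\hat h\|^2+2(\lambda-1)\mathcal P(\hat h)\ge U(1,1)-U(\tau,\lambda)-o(D).$$
Hold one of $\tau,\lambda$ at $1$ and take the other on either side of $1$. Let $p\to\infty$, and then let that parameter tend to $1$. By (13),
$$\frac{\|\hat h\|^2}D\to J,\qquad\frac{2\mathcal P(\hat h)}D\to(1+q)J-\mathcal F(1,1)$$
in probability. We also have the identities
$$p\Delta_p=\sigma^2\|\hat h\|^2,\qquad\Omega_p=2\sigma^2\mathcal P(\hat h)+2\alpha\|\mu_*\|_c,$$
$$\sigma^2|\epsilon_{1:p}|^2-pR_p=\sigma^2\big(H_p(\hat h)+2\mathcal P(\hat h)\big).$$
If $\theta=0$, then $\mathcal F(1,1)=J$ and $\alpha=o(D)$. This proves (c), and (a) in probability.

**Moments.** Write $\hat h=b\cdot z+T\nu$. Comparing the objective at $\hat f$ and at $f_*$ bounds $\|\nu\|_1$ and $\|\hat h\|_p$ by $p^C(1+|\epsilon_{1:p}|^2)$. Moreover,
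$$|b|\le(\|\hat h\|_p+\|T\nu\|_p)\,\lambda_{\min}\Big(\frac1p\sum_{i\le p} z_iz_i^t\Big)^{-1/2}.$$
Each fixed inverse Wishart moment is bounded for large $p$. Thus $|b|+\|\nu\|_1$ has polynomially bounded moments, and the exceptional events contribute less than any power of $p$ to the expectations below. Since $\|\hat h\|^2/D\le B$ on $\mathcal K$, part (a) follows.

We also need a fourth moment. A function $h\in\mathcal K$ has Lipschitz constant at most $CDr^{-3/2}$. Integrating $h^2$ over a cap around the maximum of $|h|$ on the sphere gives
$$\sup_{|u|=1}|h(u)|^{d+2}\le C(Dr^{-3/2})^d\|h\|^2\le CD^{d+5/2}.$$
Therefore $E_zh^4\le CD^2D^{(d+3)/(d+2)}=o(pD^2)$, since (1) implies $(1-\beta)(d+3)<d+2$. It follows that
$$E\,E_x(\hat f-f_*)^4=o(p^{1-2\beta}).\tag{15}$$

**The split.** Given the training set, the test losses are independent. They have mean $\sigma^2+\Delta_p$ and variance $2\sigma^4+4\sigma^2\Delta_p+\operatorname{Var}_x((\hat f-f_*)^2)$. By (a) and (15),
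$$\frac{\rm IM}{\sigma^4}=e_p+\frac{2+v_p}{m-p},\qquad e_p=\frac{E\Delta_p^2}{\sigma^4}\sim K^2p^{-2\beta},\qquad0\le v_p=o(p^{1-2\beta}).$$
Each $e_p$ is positive. Indeed, $\hat f=f_*$ and the normal equations for the linear term would force $\sum_{i\le p}\epsilon_ix_i=0$, a null event. Since IM tends to zero at $p=\lfloor m/2\rfloor$, we conclude that $p^*(m)\to\infty$.

Suppose $\beta>1/2$. Put $p_0=(\beta K^2m^2)^{1/(2\beta+1)}=o(m)$ and $x=p/p_0$. As $p\to\infty$,
$$\frac{\rm IM}{\sigma^4}-\frac2m\ge e_p+\frac{2p}{m^2}=K^2p_0^{-2\beta}\big((1+o(1))x^{-2\beta}+2\beta x\big),$$
with asymptotic equality at $p=\lfloor p_0\rfloor$. The function $x^{-2\beta}+2\beta x$ has its unique minimum at $1$ and diverges at $0$ and $\infty$. Hence $p^*/p_0\to1$.

For the other cases put $x=p/m$. If $\beta=1/2$, then
$$m\,{\rm IM}/\sigma^4\ge(1+o(1))K^2/x+2/(1-x).$$
If $\beta<1/2$, then
$$m^{2\beta}\,{\rm IM}/\sigma^4\ge(1+o(1))K^2x^{-2\beta}.$$
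Both are asymptotic equalities at each fixed $x\in(0,1)$. The first forces $p^*/m\to K/(K+\sqrt2)$, and the second forces $p^*/m\to1$. ∎

## 4 Computing the Split

We have no closed form for $\psi$ and report no simulations. When $\theta=0$, however, one pilot fit determines the split without knowledge of $\psi$, $\Sigma$, $\sigma$ or $f_*$.

**Corollary 7.** *Assume (1) with $\beta<(n+2)/(2n+1)$. Train once on $p_1\to\infty$ rows, and put*
$$\hat K=\frac{3\,\Omega_{p_1}}{2(n-1)\,p_1^{1-\beta}R_{p_1}}.$$
*Then $\hat K\to K$ in probability. Substituting $\hat K$ in Theorem 6(b) gives a training size $\hat p$ with $\hat p/p^*(m)\to1$ in probability.*

*Proof.* Theorem 6(a) and (c) give $R_{p_1}\to\sigma^2$ and $\Omega_{p_1}/p_1^{1-\beta}\to q\sigma^2K$. ∎

In the same range, Theorem 6(c) expresses the gap between population and training error through the trained weights:
$$\sigma^2+\Delta_p-R_p=\Big(\frac{n+2}{n-1}+o_P(1)\Big)\frac{\Omega_p}p+\sigma^2\Big(1-\frac{|\epsilon_{1:p}|^2}p\Big).$$
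The last term has mean zero and does not depend on the fitted model. The first is a counterpart of Akaike's correction, with the penalty taking the place of the parameter count.

## 5 Discussion

One wide hidden layer is enough to break the $m^{2/3}$ law, even when the target is linear. The network behaves as though it had $Kp^{1-\beta}$ parameters, whatever its width beyond $p$. Formula (2) counts them locally in the space of hidden units, much as Weyl's law counts eigenvalues.

The theorem concerns global minimizers, Gaussian features without an intercept, and an unpenalized linear term. A fixed penalty with $n\ge4$ lies outside (1). For $\beta<1/2$ we show that the test fraction vanishes, but we do not find its order. Deeper networks and trees are not treated.
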